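# Null controllability of the heat equation with a Hölder heat capacity: the critical Gevrey order is (3+α)/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real scalar heat equation $\rho\theta_t-\Delta\theta+V\theta=1_{\mathcal O}u$ with Dirichlet conditions on a smooth bounded domain. The heat capacity $\rho$ is uniformly positive and Hölder of exponent $\alpha\in[0,1)$ in space; $\rho$ and $V$ are bounded, and Gevrey of order $s$ in time. We prove null controllability in any time and from any nonempty open set when $s\le(3+\alpha)/2$. This bound is exact in every dimension $d\ge2$, unless the control region is dense. Indeed we construct a time-independent $C^\alpha$ capacity and a smooth real potential, Gevrey in time of every larger order, for which both null and approximate controllability fail in all times. In particular, for $d\ge2$, no Hölder condition can replace the Lipschitz condition on $\rho$ in the classical theorem for bounded potentials.

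## 1. Introduction

Null controllability of the heat equation was obtained in one dimension by Fattorini and Russell (1971), and in general by Lebeau and Robbiano (1995) and Fursikov and Imanuvilov (1996). Parabolic Carleman estimates allow any bounded potential $V(t,x)$ provided the principal coefficients are Lipschitz, see Imanuvilov and Yamamoto (2003); for unique continuation see Koch and Tataru (2009). Recent work relaxes the assumptions on the control set or on the potential (Zhu, 2026; Wang and Zhang, 2026; Le Balc'h and Thabouti, 2026). Below Lipschitz regularity, the classical obstructions are the elliptic examples of Pliś (1963) and K. Miller (1974). They require an anisotropic matrix and three space dimensions.

The flatness approach uses regularity in time instead. Martin, Rosier and Rouchon (2013) let the heat equation on a rod evolve freely for a while, then recover the state from the time derivatives of one output $y$ through the series $\sum y^{(i)}(t)x^{2i}/(2i)!$. The series converges, with a quantified truncation error, when $y$ is Gevrey of order $s<2$. The method extends to measurable time-independent coefficients in one dimension (Martin, Rosier and Rouchon, 2016), improving on Alessandrini and Escauriaza (2008). One may therefore ask how much regularity in time makes up for a given lack of regularity in space.

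We answer this question for the system
$$
\rho\,\theta_t-\Delta\theta+V\theta=1_{\mathcal O}u\ \text{ in }(0,T)\times\Omega,\qquad \theta=0\ \text{ on }(0,T)\times\partial\Omega, \tag{1}
$$
with $\theta(0)=\theta_0\in L^2(\Omega)$. Here $\Omega\subset\mathbb R^d$ is smooth, bounded and connected, and $\mathcal O\subset\Omega$ is open and nonempty. The real coefficients $\rho$ and $V$ are the heat capacity and the absorption rate of the medium. We say that $H(\alpha,s)$ holds if $\rho,V\in C^\infty([0,T];L^\infty(\Omega))$ and, for some $M\ge1\ge R>0$,
$$
\rho\ge\frac1M,\qquad |\rho(t,x)-\rho(t,x')|\le M|x-x'|^\alpha,\qquad |\partial_t^j\rho|+|\partial_t^jV|\le M\frac{j!^s}{R^j}\quad(j\ge0).
$$
The last condition is what *Gevrey of order $s$ in time* means. For $\alpha=0$ no continuity in $x$ is required. Set
$$
s_\alpha:=\frac{3+\alpha}2,\qquad 0\le\alpha<1.
$$
We show that (1) is null controllable when $s\le s_\alpha$ (sections 2 and 3). For $d\ge2$ and $\mathcal O$ not dense, we show that this can fail for every $s>s_\alpha$, even with $\rho=\rho(x)$ and $V\in C^\infty$ (sections 4 and 5). The limiting order 2 of the flatness approach is thus approached as $\alpha\to1$, but never reached. To our knowledge the curve $s_\alpha$ is new, and so is the failure of controllability for a real scalar equation of this form.

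The positive part keeps three ingredients of the flatness approach: free regularization, a finite list of time derivatives, and a truncation error. A Carleman estimate takes the place of the series, so our control is not explicit. Using regularity in time inside Carleman estimates is due to Tataru (1995), among others. The closest result is that of Filippas, Laurent and Léautaud (2024), on unique continuation for Schrödinger operators with Lipschitz metrics and potentials of Gevrey order 2 in time. Mollifying a Hölder coefficient at a frequency-dependent scale is an idea of Colombini, De Giorgi and Spagnolo (1979).

The negative part follows the scheme of Pliś (1963), Hörmander (1975) and Meshkov (1992), in which waves of growing frequency take over from each other. The new step is Lemma 7, where the takeover occurs along curved bands and is produced by a real, slowly varying heat capacity.

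We use some standard facts. For $\theta_0\in H^1_0$ and $u\in L^2$, (1) has a unique solution in $H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0)$. The energy estimate for $\int\rho\theta^2$ extends the solution map to $\theta_0\in L^2$. A *free solution* $w$ (that is, with $u=0$) satisfies $\|w(t')\|_{L^2}\le C\|w(t)\|_{L^2}$ for $t\le t'\le t+1$. By difference quotients, it is $C^\infty$ in $t>0$ with values in $H^2\cap H^1_0$. Finally, if $-\partial_t(\rho p)-\Delta p+Vp=0$ with Dirichlet conditions, then
$$
\frac{d}{dt}\int_\Omega\rho\,\theta p=\int_{\mathcal O}up. \tag{2}
$$

## 2. The free solution is Gevrey in time

In sections 2 and 3 we assume $T\le1$ and $H(\alpha,s)$ with $s=s_\alpha\in[3/2,2)$; this covers all smaller orders. Constants depend only on $\Omega,\mathcal O,\alpha,M,R$. We consider a free solution $w$ on $[t_0,t_0+\delta]\subset[0,T]$, and set $E:=\|w(t_0)\|_{L^2}$ and $w_k:=\partial_t^kw$.

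By Leibniz's rule $\rho\,\partial_tw_k-\Delta w_k=f_k$, where
$$
f_k=-\sum_{j=1}^k\binom kj\partial_t^j\rho\;w_{k+1-j}-\sum_{j=0}^k\binom kj\partial_t^jV\,w_{k-j}.
$$
Let $N\ge1$ be an integer and $\Gamma:=N^s/R$. For $1\le j\le k\le N$ we have $j!\le N^{j-1}$, hence
$$
\binom kj\frac{j!^s}{R^j}\le \frac{N^jj!^{s-1}}{R^j}\le\frac NR\,\Gamma^{j-1}\le\Gamma^j.
$$
Therefore
$$
|f_k|\le CN\sum_{j=0}^k\Gamma^j|w_{k-j}|,\qquad k\le N. \tag{3}
$$

**Proposition 1.** *There are constants $C$ and $B\ge1/R$ such that, if $N^{s-1}\ge1/\delta$,*
$$
\|w_k\|_{L^2((t_0+\delta/2,\,t_0+\delta)\times\Omega)}\le C(BN^s)^kE,\qquad 0\le k\le N.
$$

*Proof.* Let $I_k:=(t_0+\frac{k\delta}{2N},t_0+\delta)$ and $a_k:=\|w_k\|_{L^2(I_k\times\Omega)}$, so that $a_0\le CE$. Let $\zeta(t)$ rise linearly from 0 to 1 on $I_k\setminus I_{k+1}$ and equal 1 on $I_{k+1}$. Then $|\zeta'|\le2N/\delta\le2\Gamma$.

The function $z=\zeta w_k$ starts from zero and solves $\rho z_t-\Delta z=\zeta f_k+\rho\zeta'w_k$. Multiplying by $z_t$ gives $\|z_t\|\le M\|\zeta f_k+\rho\zeta'w_k\|$ in $L^2(I_k\times\Omega)$. By (3) and $N\le\Gamma$,
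$$
\Gamma^{-k-1}a_{k+1}\le C\sum_{i=0}^k\Gamma^{-i}a_i .
$$
By induction $a_k\le((1+C)\Gamma)^ka_0$. ∎

## 3. Null controllability

We first prove a Carleman estimate which displays the price of a large gradient of the heat capacity (Lemma 2). We then apply it to the first $N$ time derivatives of $w$, with $\rho$ mollified at scale $N^{-1/2}$ (Lemma 3). A time derivative costs $N^s$, so the mollification error has size $N^{s-\alpha/2}$. For $s=s_\alpha$ this is $N^{3/2}$, exactly what the estimate can absorb.

Fix a nonempty open set $\mathcal O'\Subset\mathcal O$. By Fursikov and Imanuvilov (1996) there is $\psi\in C^\infty(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, with $\nabla\psi\ne0$ on $\overline\Omega\setminus\mathcal O'$. Put $\Phi:=\tau e^{\lambda\psi}$.

**Lemma 2.** *Let $I$ be a compact interval. Let $a(t,x)$ and $b(t)$ be real and $C^1$, with $|a|+|a_t|\le M_1$ and $|\nabla a|\le A$. There is $C\ge1$, depending only on $\Omega,\mathcal O',\psi,M_1$, with the following property. For $\lambda,\tau\ge C$ and every real $z\in C^1(I;H^2\cap H^1_0)$ vanishing at both ends of $I$,*
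$$
\begin{aligned}
\lambda^4\iint\Phi^3e^{2\Phi}z^2\le{}&C\iint e^{2\Phi}\Big\{|a(z_t+bz)-\Delta z|^2+\frac{A^2}{\Phi}(z_t^2+b^2z^2)+(|b'|+\lambda^2\Phi|b|)z^2\Big\}\\
&+C\lambda^4\iint_{I\times\mathcal O'}\Phi^3e^{2\Phi}(z^2+|\nabla z|^2).
\end{aligned}
$$

*Proof.* We follow the computation of Fursikov and Imanuvilov. Let $v:=e^\Phi z$ and $q:=\lambda^2|\nabla\psi|^2\Phi$, so that $\Delta\Phi=q+\lambda\Phi\Delta\psi$. Set
$$
P_1v:=\Delta v+|\nabla\Phi|^2v-abv,\qquad P_2v:=2\nabla\Phi\cdot\nabla v+2qv+av_t .
$$
Then $P_1v-P_2v=F+(\Delta\Phi-2q)v$, with $F:=e^\Phi(\Delta z-az_t-abz)$. Hence
$$
-\iint P_1v\,P_2v\le\iint F^2+C\lambda^4\iint\Phi^2v^2. \tag{4}
$$

We integrate the left side by parts. The terms without $a$ give
$$
\begin{aligned}
&\iint 2\nabla^2\Phi(\nabla v,\nabla v)+(2q-\Delta\Phi)|\nabla v|^2-\iint_{I\times\partial\Omega}\partial_n\Phi\,|\partial_nv|^2\\
&\quad+\iint\big[\operatorname{div}(|\nabla\Phi|^2\nabla\Phi)-2q|\nabla\Phi|^2-\Delta q\big]v^2 .
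\end{aligned}
$$
Let $D:=\iint\lambda^2\Phi|\nabla v|^2+\lambda^4\Phi^3v^2$. Since $\partial_n\Phi\le0$ and $\nabla^2\Phi\ge-C\lambda\Phi$, these terms are at least
$$
\iint\big(\lambda^2|\nabla\psi|^2\Phi|\nabla v|^2+\lambda^4|\nabla\psi|^4\Phi^3v^2\big)-C(\lambda^{-1}+\tau^{-1})D .
$$

The terms containing $a$ give
$$
\iint v_t\nabla a\cdot\nabla v+\frac{a_t}2\big(|\nabla\Phi|^2v^2-|\nabla v|^2\big)+\Big[b(2aq-a\Delta\Phi-\nabla a\cdot\nabla\Phi)-\tfrac12(a^2b)_t\Big]v^2 .
$$
We have $A|v_t||\nabla v|\le\Phi|\nabla v|^2+A^2v_t^2/\Phi$ and $A\lambda\Phi|b|\le\lambda^2\Phi^3+A^2b^2/\Phi$. So the modulus of this integral is at most
$$
C\lambda^{-1}D+C\iint\frac{A^2}\Phi(v_t^2+b^2v^2)+(|b'|+\lambda^2\Phi|b|)v^2 .
$$
Insert both bounds in (4), recall that $|\nabla\psi|$ is bounded below outside $\mathcal O'$, and take $\lambda,\tau$ large. Returning to $z$, with $v_t=e^\Phi z_t$, gives the claim. ∎

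The parameter $\lambda$ will be fixed in the next proof. Let $\bar\imath:=\lceil\lambda\max\psi\rceil$, $h:=\delta/(16\bar\imath)$, and
$$
p_i:=\max\psi-\frac i\lambda,\qquad U_i:=\mathcal O\cup\{x\in\Omega:\psi>p_i\},\qquad J_i:=\Big(t_0+\frac\delta2+2ih,\ t_0+\delta-2ih\Big).
$$
We also use $J_i$ for half-integers $i$. Note that $U_0=\mathcal O$, $U_{\bar\imath}=\Omega$ and $|J_{\bar\imath}|=\delta/4$. Put $\varepsilon_i:=\|w\|_{L^2(J_i\times U_i)}$.

**Lemma 3.** *There are constants $\lambda,N_0,C_1$ such that, for $0\le i<\bar\imath$ and all integers $N\ge N_0$ with $N^{s-1}\ge1/h$,*
$$
\varepsilon_{i+1}\le e^{C_1N}\varepsilon_i+C_1e^{-N/8}E .
$$

*Proof.* Constants written $C$ or $C_0$ do not depend on $\lambda$.

*The truncated list of derivatives.* Let $\Lambda:=eBN^s$, $W_k:=\Lambda^{-k}w_k$ and $W:=(W_0,\dots,W_{N-1})$, with the Euclidean norm. Proposition 1 gives $\|W_k\|_{L^2(J_0\times\Omega)}\le Ce^{-k}E$ for $k\le N$. Thus $r:=|W_N|+e^{-N}|W|$ satisfies
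$$
\|W\|_{L^2(J_0\times\Omega)}\le CE,\qquad\|r\|_{L^2(J_0\times\Omega)}\le Ce^{-N}E. \tag{5}
$$
Since $\Gamma/\Lambda\le1/e$, (3) and Young's convolution inequality give pointwise
$$
|\rho W_t-\Delta W|\le CN|W|,\qquad|W_t|\le\Lambda(|W|+|W_N|). \tag{6}
$$

*The Carleman estimate.* Extend $\rho$ across $\partial\Omega$ by reflection and mollify it in $x$ at scale $N^{-1/2}$. The result $a$ satisfies
$$
|a|+|a_t|\le C,\qquad|a-\rho|\le CN^{-\alpha/2},\qquad|\nabla a|\le A:=CN^{(1-\alpha)/2}.
$$
Choose a smooth $\gamma(t)\in[0,N]$, equal to 0 on $J_{i+1}$ and to $N$ outside $J_{i+1/2}$, with
$$
|\gamma'|\le CN/h\le CN^s,\qquad|\gamma''|\le CN/h^2\le CN^3.
$$
Set $b:=\gamma'$, $\chi:=e^{-\gamma}-e^{-N}$ and $z:=\chi W$. Then $z_t+bz=\chi W_t-be^{-N}W$. By (6) and $s=s_\alpha$,
$$
|a(z_t+bz)-\Delta z|\le CN^{3/2}|z|+CN^2r,\qquad A(|z_t|+|bz|)\le CN^2(|z|+r).
$$
Apply Lemma 2 on $\overline{J_{i+1/2}}$ to each component of $z$ and add:
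$$
\lambda^4\iint\Phi^3e^{2\Phi}|z|^2\le C_0\iint\Big(N^3+\frac{N^4}\Phi+\lambda^2N^2\Phi\Big)e^{2\Phi}|z|^2+C_0N^4\iint e^{2\Phi}r^2+\mathcal L, \tag{7}
$$
where $\mathcal L$ is the term on $\mathcal O'$. Fix an admissible $\lambda$ with $C_0(8^3+8^4+8^2\lambda^2)\le\lambda^4/2$. Then choose $\tau$ so that
$$
\Phi=\frac N8e^{\lambda(\psi-p_{i+2})}.
$$
This $\tau$ is admissible for $N\ge N_0$, and $\Phi\le C_\lambda N$ on $\Omega$.

Where $\Phi\ge N/8$, the first term on the right of (7) is absorbed by the left side. By (5), the rest of that term is at most $C_\lambda N^4e^{N/4}E^2$. Outside $U_i$ we have $\Phi\le e^2N/8\le N$, so the second term contributes at most $CN^4E^2$ there. Its part on $U_i$ is at most $e^{C_\lambda N}\Theta$, where
$$
\Theta:=\sum_{k=0}^N\|W_k\|^2_{L^2(J_{i+1/2}\times U_i)}.
$$
The same bound holds for $\mathcal L$, by (6) and the interior estimate $\int_{\mathcal O'}|\nabla W|^2\le C\int_{\mathcal O}(|W|^2+|\Delta W|^2)$.

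On $J_{i+1}\times\{\psi>p_{i+1}\}$ we have $\Phi\ge eN/8$ and $|z|\ge|w|/2$. Since $N^4e^{(1-e)N/4}\le Ce^{-N/4}$, we obtain
$$
\varepsilon_{i+1}^2\le\varepsilon_i^2+e^{C_\lambda N}\Theta+C_\lambda e^{-N/4}E^2. \tag{8}
$$

*Removing the derivatives from $\Theta$.* Let $N':=LN$ with $L\ge1$ an integer. There is $\zeta\in C_c^\infty(J_i)$, equal to 1 on $J_{i+1/2}$, with $|\zeta^{(j)}|\le(CN'/h)^j\le(CN'^s)^j$ for $0\le j\le N'$ (Hörmander, 1983, section 1.4). Proposition 1, used with $N'$, gives
$$
\|\partial_t^{N'}(\zeta w)\|_{L^2}\le C(B'N'^s)^{N'}E,\qquad B':=B+C.
$$
Let $\Lambda':=eB'N'^s$. For $k\le N$ we have $|\xi/\Lambda'|^k\le1+|\xi/\Lambda'|^{N'}$. Plancherel's theorem in $t$ therefore yields
$$
\|W_k\|_{L^2(J_{i+1/2}\times U_i)}\le(\Lambda'/\Lambda)^k(\varepsilon_i+Ce^{-LN}E)\le(CL^s)^N(\varepsilon_i+Ce^{-LN}E).
$$
Insert this in (8), and fix $L$ so large that $2e^{C_\lambda}(CL^s)^2e^{-2L}\le e^{-1}$. ∎

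**Theorem 4.** *Let $d\ge1$, $0\le\alpha<1$, $0<T\le1$, and assume $H(\alpha,s)$ with $s\le s_\alpha$. For every $\theta_0\in L^2(\Omega)$ there is a control such that the solution of (1) satisfies $\theta(T)=0$ and*
$$
\|u\|_{L^2((0,T)\times\mathcal O)}\le\exp\big(CT^{-2/(1+\alpha)}\big)\|\theta_0\|_{L^2},
$$
*where $C$ depends only on $\Omega,\mathcal O,\alpha,M,R$. The system is also approximately controllable in time $T$.*

*Proof.* Let $\beta:=1/(s_\alpha-1)=2/(1+\alpha)$, and fix an integer $Q\ge\max(2,32C_1)$. At step $i$ use Lemma 3 with the integer $n_i:=Q^{\bar\imath-1-i}N$. The later steps multiply the error of step $i$ by at most $e^{2C_1n_i/Q}\le e^{n_i/16}$. Hence $\varepsilon_{\bar\imath}\le e^{CN}\varepsilon_0+Ce^{-N/16}E$.

Moreover $\|w(t_0+\delta)\|_{L^2}^2\le C\delta^{-1}\varepsilon_{\bar\imath}^2$ and $\delta^{-1}\le N$. So there are $N_*,C_2$ such that
$$
\|w(t_0+\delta)\|_{L^2}^2\le e^{C_2N}\int_{t_0}^{t_0+\delta}\!\!\int_{\mathcal O}w^2+e^{-N/16}\|w(t_0)\|^2_{L^2} \tag{9}
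$$
for all $N\ge N_*\delta^{-\beta}$. Rounding up shows that $N$ need not be an integer.

We conclude with the telescoping argument of L. Miller (2010). Define $q\in(0,1)$ by $q^{-\beta}=1+1/(16C_2)$, and set $T_j:=Tq^j$ and $K_j:=N_*(T_j-T_{j+1})^{-\beta}$. Then (9) on $[T_{j+1},T_j]$, with $N=K_j$, reads
$$
e^{-C_2K_j}\|w(T_j)\|_{L^2}^2-e^{-C_2K_{j+1}}\|w(T_{j+1})\|_{L^2}^2\le\int_{T_{j+1}}^{T_j}\!\int_{\mathcal O}w^2 .
$$
Summing over $j\ge0$ gives
$$
\|w(T)\|_{L^2}\le e^{CT^{-\beta}}\|w\|_{L^2((0,T)\times\mathcal O)}. \tag{10}
$$

After time reversal, the adjoint equation is a free equation satisfying $H(\alpha,s_\alpha)$, because Gevrey classes are stable under differentiation. Thus (10) applies to it. By (2) and the usual duality argument we get the null control and its bound.

Finally, suppose an adjoint state $p$ vanishes on $(0,T)\times\mathcal O$. Using (10) on subintervals gives $p(t)=0$ for $t<T$, hence $p(T)=0$. This is equivalent to approximate controllability. ∎

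For $T>1$ both properties follow by acting during the last unit of time only.

## 4. Changing one thermal wave into another

We work on the cylinder $(x,y)\in\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, with $t\in\mathbb R$, and build solutions of
$$
\rho(x,y)w_t-\Delta w+V(t,x,y)w=0. \tag{11}
$$
For integers $m\ne0$ and $\omega\ge0$, a *wave of type $(m,\omega)$* is a function
$$
Z=c\,e^{i\omega t+imy-\mu x},\qquad c\in\mathbb C\setminus\{0\},\quad\mu^2=m^2+i\omega,\quad\operatorname{Re}\mu>0.
$$
It solves the heat equation, and its *amplitude* $|Z|$ depends only on $x$. We have $\operatorname{Re}\mu\ge|m|$ and $\big|\mu-|m|\big|\le\omega/(2|m|)$. From $2(\operatorname{Re}\xi)^2=|\xi|^2+\operatorname{Re}(\xi^2)$ we get
$$
|\nabla\operatorname{Re}Z|^2+\omega\operatorname{Im}Z\,\operatorname{Re}Z=(\operatorname{Re}\mu)^2|Z|^2. \tag{12}
$$

Fix $\alpha\in[0,1)$. For a large integer $k$ set
$$
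n:=4^k,\qquad\omega_k:=\lceil k^{11}n^{s_\alpha}\rceil,\qquad\ell:=k^{-2},\qquad L:=2^{-k}k^{-2}.
$$
Since $s_\alpha<2$, we may assume $\omega_{k+1}\le n^2$. For a positive function $A$, we write $f=O(A)$ if
$$
|\partial_t^j\partial_{x,y}^\gamma f|\le C_{j\gamma}\,n^{2j+|\gamma|}A\quad\text{for all }j,\gamma,
$$
with constants independent of $k$ and of the waves. Dot products of complex vectors are bilinear.

We shall define potentials by division. The following identity deals with the zeros of the divisor.

**Lemma 5.** *Let $P=\rho\partial_t-\Delta$. Let $v,\kappa,a,f$ be smooth, real or complex, with*
$$
Pv=2\kappa Q+fv,\qquad Q:=\nabla v\cdot\nabla v+av,\qquad1+\kappa v\ne0 .
$$
*Then $w:=v+\kappa v^2$ solves $Pw=\mathcal Ww$, where*
$$
\mathcal W:=\frac{f+2a\kappa+vP\kappa+2\kappa Pv-4\nabla\kappa\cdot\nabla v}{1+\kappa v}.
$$

*Proof.* We have $P(\kappa v^2)=v^2P\kappa+2\kappa vPv-4v\nabla\kappa\cdot\nabla v-2\kappa\nabla v\cdot\nabla v$. Adding $Pv$ cancels the last term, and $v=w/(1+\kappa v)$. ∎

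Our first operation raises the time frequency and halves the wave number. It uses an exponentially small potential.

**Lemma 6.** *Let $k$ be large. Let $Z$ be a wave of type $(m,\omega)$ with $|m|=8n$ and $\omega\le\omega_{k+1}$. Let $Z'$ be a wave of type $(4n,\omega_{k+1})$ with the same amplitude at $x=0$. There are smooth real $w,V$, $2\pi$-periodic in $t$, which solve (11) with $\rho=1$ and satisfy:*

1. *$w=\operatorname{Re}Z$ for $x\le-2\ell$, $w=\operatorname{Re}Z'$ for $x\ge2\ell$, and $V=0$ for $|x|\ge2\ell$;*
2. *$|w|+|w_t|\le Cn^2|Z|(-2\ell)$ for $|x|\le2\ell$;*
3. *$V$ and each of its derivatives tend uniformly to 0 as $k\to\infty$;*
4. *for every $s>s_\alpha$, $|\partial_t^jV|\le C_s^{j+1}j!^s$ for all $j$, with $C_s$ independent of $k$.*

*Proof.* Let $\chi$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put
$$
v:=\chi(x/\ell)\operatorname{Re}Z+\chi(-x/\ell)\operatorname{Re}Z'.
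$$
Then $Pv$ is supported in the two zones $\ell\le|x|\le2\ell$. Outside them we take $w=v$ and $V=0$.

Let $S:=n\ell$. Since $\operatorname{Re}\mu\ge8n$ and $\operatorname{Re}\mu'\le5n$, we have $|Z'|\le e^{-3S}|Z|$ in the left zone and $|Z|\le e^{-3S}|Z'|$ in the right zone. We treat the left zone; for the other, exchange $Z$ and $Z'$.

Let $A(x):=|Z|$. The real and imaginary parts of the waves are trigonometric polynomials in $t$. We extend them holomorphically to the strip $|\operatorname{Im}t|\le S/\omega_{k+1}$, where
$$
\operatorname{Re}Z,\ \operatorname{Im}Z=O(e^SA),\qquad v-\operatorname{Re}Z=O(e^{-2S}A),\qquad Pv=O(n^2e^{-2S}A).
$$
Take $a:=\omega\operatorname{Im}Z$. By (12) and analytic continuation,
$$
Q=(\operatorname{Re}\mu)^2A^2+O(n^2e^{-S}A^2).
$$
So $Q$ does not vanish in the strip. Hence $\kappa:=Pv/(2Q)=O(e^{-2S}/A)$ and $\kappa v=O(e^{-S})$.

Lemma 5 with $f=0$ gives $w$ and $V:=-\mathcal W=O(n^2e^{-S})$. Both are holomorphic in the strip and real for real $t$. The correction $\kappa v^2$ and $V$ vanish to infinite order at the ends of the zone. This proves 1–3.

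For $s>s_\alpha$ we have $\omega_{k+1}\le C_sS^s$. Cauchy's estimates give, for real $t$,
$$
|\partial_t^jV|\le Cj!\,(C_sS^{s-1})^je^{-S/2}.
$$
Since $S^je^{-S/(2s-2)}\le(2s-2)^jj!$, this proves 4. ∎

The second operation raises the wave number at fixed time frequency, with time-independent coefficients. The difficulty is that the new wave decays faster than the old one, yet must overtake it. We use a modulation of $\rho$ which has opposite effects on the amplitudes of waves rotating in opposite directions.

**Lemma 7.** *Let $J\ge1$ be an integer. There is $k_J$ such that the following holds for $k\ge k_J$. For every wave $Z_+$ of type $(m,\omega_k)$ with $n\le|m|\le8n$, there are a wave $Z_-$ of type $(m',\omega_k)$, with $|m'|=|m|+2^k$ and the same amplitude at $x=0$, and smooth real $\rho,V,w$ solving (11), such that:*

1. *$w=\operatorname{Re}Z_+$ for $x\le-L$, $w=\operatorname{Re}Z_-$ for $x\ge L$, and $\rho-1=V=0$ for $|x|\ge L$;*
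2. *$w$ is $2\pi$-periodic in $t$, and $|w|+|w_t|\le e^{k^2}|Z_+|(-L)$ for $|x|\le L$;*
3. *$V$ does not depend on $t$, $\|V\|_{C^J}\le1/k$ and $\|\rho-1\|_{C^\alpha}\le1/k$.*

*Proof.* We construct a complex solution and take its real part at the end. By complex linearity and the reflection $y\mapsto-y$, we may assume $m>0$ and take
$$
Z_\pm=e^{i\omega t\pm im_\pm y-\mu_\pm x},\qquad\omega=\omega_k,\quad m_+=m,\quad m_-=m+2^k.
$$
Since $\mu_-^2-\mu_+^2=m_-^2-m_+^2$, we have $|\mu_--\mu_+|\le2^k$. Constants may now depend on $J$. Set
$$
\nu:=2^kk^4,\qquad g:=(J+4)\log n,\qquad(X,Y):=(\nu x,\nu y),
$$
so that $|x|\le L$ means $|X|\le k^2$. All functions of $(X,Y)$ below are $2\pi$-periodic in $Y$.

*The modulation.* The function $\Psi_0:=2X\sin Y-\frac12\sin2Y$ satisfies
$$
\partial_Y\Psi_0=1+2(X-\cos Y)\cos Y .
$$
Fix a smooth real $\Psi$, supported in $|X|<4$, equal to $\Psi_0(X+2,Y)$ for $|X+2|\le\frac32$ and to $-\Psi_0(X-2,Y)$ for $|X-2|\le\frac32$. Consider the two curved bands
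$$
G_1:=\{|X+2-\cos Y|\le\tfrac14\},\qquad G_2:=\{|X-2-\cos Y|\le\tfrac14\}.
$$
Each separates the two ends of the cylinder, $G_1$ lies to the left of $G_2$, and
$$
2\Psi_Y\ge1\ \text{ on }G_1,\qquad2\Psi_Y\le-1\ \text{ on }G_2. \tag{13}
$$
Define
$$
\rho_0:=1+\frac{2m\nu g}\omega(\Delta\Psi)(X,Y),\qquad P:=\rho_0\partial_t-\Delta .
$$
Since $n\nu^{1+\alpha}\le k^8n^{s_\alpha}$ and $g\le Ck$,
$$
\|\rho_0-1\|_{C^\alpha}\le Cn\nu^{1+\alpha}g/\omega\le Ck^{-2}. \tag{14}
$$

*Two approximate solutions.* Let $D_\pm:=-\partial_X\pm i\partial_Y$. For $\sigma=\sigma(X,Y)$, direct computation gives
$$
P(Z_\pm e^{g\sigma})=-2m\nu g\,\big[D_\pm\sigma-i\Delta\Psi+\mathcal B_\pm(\sigma)\big]Z_\pm e^{g\sigma}, \tag{15}
$$
where, with derivatives taken in $(X,Y)$,
$$
\mathcal B_\pm(\sigma):=\Big(1-\frac{\mu_\pm}m\Big)\sigma_X\pm i\Big(\frac{m_\pm}m-1\Big)\sigma_Y+\frac\nu{2m}\Delta\sigma+\frac{\nu g}{2m}\nabla\sigma\cdot\nabla\sigma .
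$$
For large $k$ the four coefficients have modulus at most $\eta:=n^{-(1-\alpha)/4}$. The functions
$$
\sigma^0_\pm:=\pm\Psi_Y-i\Psi_X
$$
satisfy $D_\pm\sigma^0_\pm=i\Delta\Psi$.

Let $\mathcal S$ be the space of smooth functions which, with each of their derivatives, are bounded by a multiple of $e^{-|X|/2}$. For $F\in\mathcal S$, the equation $D_\pm\sigma=F$ has a bounded solution $D_\pm^{-1}F$ which tends to 0 as $X\to\mp\infty$ and has its gradient in $\mathcal S$. Indeed the Fourier coefficients in $Y$ solve $-\sigma_j'\mp j\sigma_j=F_j$. For $j\ne0$ we convolve with the one-sided kernel of modulus $e^{-|jX|}$, and for $j=0$ we integrate from $\mp\infty$. These formulas also show that $\nabla D_\pm^{-1}$ is continuous on $\mathcal S$.

Define $\sigma^{l+1}_\pm:=\sigma^0_\pm-D_\pm^{-1}\mathcal B_\pm(\sigma^l_\pm)$. By induction on $l$, every seminorm of $\nabla(\sigma_\pm^l-\sigma_\pm^{l-1})$ in $\mathcal S$ is bounded by a constant times $\eta^l$. For $\sigma=\sigma^l_\pm$, the bracket in (15) equals $\mathcal B_\pm(\sigma^l_\pm)-\mathcal B_\pm(\sigma^{l-1}_\pm)$, which is of size $\eta^{l+1}$ in $\mathcal S$.

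Let $K$ be a large number, to be chosen in terms of $J$, and fix $l$ with $n^2\eta^{l+1}\le n^{-K}$. Multiply $\sigma^l_\pm$ by a cutoff equal to 0 for $\pm X\le-k^2$ and to 1 for $\pm X\ge1-k^2$, and call the result $\sigma_\pm$. Where the cutoff varies, $\sigma^l_\pm$ and its derivatives are of size $e^{-k^2/2}$, which is smaller than any power of $1/n$. Thus $\phi_\pm:=Z_\pm e^{g\sigma_\pm}$ satisfy
$$
P\phi_\pm=e_\pm\phi_\pm,\qquad e_\pm=O(n^{-K}),
$$
with $\phi_\pm=Z_\pm$ and $e_\pm=0$ for $\pm x\le-L$. Since $g\nu\le n$, we also have $\phi_\pm=O(|\phi_\pm|)$ and $1/\phi_\pm=O(1/|\phi_\pm|)$.

Because $g\eta\to0$ and $2^k/\nu\to0$, uniformly for $|X|\le4$,
$$
\log|\phi_+/\phi_-|-2g\Psi_Y\longrightarrow0\qquad(k\to\infty). \tag{16}
$$
By (13), $\phi_-/\phi_+=O(e^{-g})$ on $G_1$ and $\phi_+/\phi_-=O(e^{-g})$ on $G_2$.

*Gluing.* Let $\chi_-(X,Y)$ rise from 0 to 1 across the interior of $G_1$. Let $\chi_+(X,Y)$ fall from 1 to 0 across the interior of $G_2$. Put
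$$
v:=\chi_+\phi_++\chi_-\phi_-,\qquad F:=\chi_+\chi_-(e_+\phi_++e_-\phi_-).
$$
Near the closed region between the bands, $Pv=F$. Everywhere else one term of $v$ dominates, so $v\ne0$. For instance on $G_1$,
$$
v=\phi_+\big(1+O(e^{-g})\big),\qquad Pv-F=(1-\chi_-)e_+\phi_++[P,\chi_-]\phi_- .
$$
It follows that $Pv=F+fv$ on the whole cylinder, with $f$ smooth and $f=O(n^{-K}+n^2e^{-g})$.

Now consider the two bands together with the region between them; this set contains the support of $F$. Let $A:=|\phi_+|+|\phi_-|$ and $\zeta_\pm:=\nabla\phi_\pm/\phi_\pm$, with gradients in $(x,y)$, and set
$$
Q:=-\phi_+\phi_-\,(\zeta_+-\zeta_-)\cdot(\zeta_+-\zeta_-).
$$
Where $v=\phi_++\phi_-$, expanding the squares gives
$$
Q=\nabla v\cdot\nabla v+av,\qquad a=-\phi_+\,\zeta_+\cdot\zeta_+-\phi_-\,\zeta_-\cdot\zeta_- .
$$
We extend $a$ to the bands by $a:=(Q-\nabla v\cdot\nabla v)/v$. Then $a$ is smooth and $a=O(n^2A)$.

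The vector $\zeta_+-\zeta_-$ differs from $(0,i(m_++m_-))$ by at most $Cg\nu$, and $g\nu/n\to0$. With (16) this gives $1/Q=O(n^{-2}e^{C_\Psi g}A^{-2})$, where $C_\Psi$ depends only on $\Psi$. Hence $\kappa:=F/(2Q)$, extended by zero, is smooth and
$$
\kappa=O\big(n^{-K-2}e^{C_\Psi g}/A\big).
$$
Choose $K:=(C_\Psi+1)(J+4)$, so that $n^{-K}e^{C_\Psi g}=e^{-g}$. Then $\kappa v=O(e^{-g})$. Lemma 5 gives $\tilde w=v+\kappa v^2$ with
$$
P\tilde w=\mathcal W\tilde w,\qquad\mathcal W=O(n^2e^{-g})=O(n^{-J-2}).
$$
In particular $\|\mathcal W\|_{C^J}\le Cn^{-2}$, and $\mathcal W=0$ for $|x|\ge L$.

*Real coefficients.* The functions $v$ and $a$ depend on time through the factor $e^{i\omega t}$, and $\kappa$ through $e^{-i\omega t}$, while $f$ does not depend on time. So $\mathcal W$ is independent of $t$, and $\tilde w_t=i\omega\tilde w$. Consequently $\tilde w$ solves (11) with
$$
\rho:=\rho_0-\operatorname{Im}\mathcal W/\omega,\qquad V:=-\operatorname{Re}\mathcal W,
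$$
and so does $w:=\operatorname{Re}\tilde w$. Property 1 holds by construction, and 3 follows from (14) and the bound on $\mathcal W$. For $|x|\le L$ we have $|Z_-|\le e|Z_+|$ and $|g\sigma_\pm|\le Ck$. Hence $|w|+|w_t|\le Cn^2e^{Ck}|Z_+|(-L)$, which gives 2. ∎

## 5. The order (3+α)/2 is critical

Alternating the two operations sends the wave number to infinity within a finite distance.

**Theorem 8.** *Let $d\ge2$, $0\le\alpha<1$, and let $\mathcal D\subset\mathbb R^d$ be an open ball. There exist:*

- *a continuous positive $\rho\in C^\alpha(\mathbb R^d)$, equal to 1 outside $\mathcal D$;*
- *a real $V\in C^\infty(\mathbb R\times\mathbb R^d)$, periodic in time, zero outside $\mathcal D$, and Gevrey in time of every order $s>s_\alpha$;*
- *a real continuous time-periodic $p$, supported in $\mathbb R\times\mathcal D'$ for some compact $\mathcal D'\subset\mathcal D$, with $p_t$ and $\Delta p$ bounded,*

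*such that $-\rho p_t-\Delta p+Vp=0$ and $p(t,\cdot)\not\equiv0$ for every $t$.*

*Proof.* *On the cylinder.* Fix $k_0$ large, and integers $J(k)\to\infty$ with $k\ge k_{J(k)}$ for all $k\ge k_0$. Let $m_0:=8\cdot4^{k_0}$. Let $\varphi$ be smooth, even and positive, with $\varphi(x)=e^{-m_0|x|}$ for $|x|\ge1$. For $|x|\le1$ set
$$
w:=\varphi(x)\cos m_0y,\qquad\rho:=1,\qquad V:=\varphi''/\varphi-m_0^2 .
$$
This solves (11), and continues past $x=1$ as the real part of a wave of type $(m_0,0)$.

We now place translates of the layers of Lemmas 6 and 7 side by side. The wave leaving one layer is the wave entering the next. A first layer from Lemma 6, with $k=k_0$, produces the type $(4^{k_0+1},\omega_{k_0+1})$. For $k>k_0$, *stage $k$* consists of

- $7\cdot2^k$ layers from Lemma 7, with $J=J(k)$, which raise $|m|$ from $4^k$ to $8\cdot4^k$;
- one layer from Lemma 6, which produces the type $(4^{k+1},\omega_{k+1})$.

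Stage $k$ has length $7\cdot2^k\cdot2L+4\ell=18k^{-2}$. The stages therefore accumulate at some $x_\infty<\infty$. We set $w=V=0$ and $\rho=1$ for $x\ge x_\infty$, and extend evenly in $x$.

The function $\rho-1$ is a sum of terms living in disjoint layers, with $C^\alpha$ norms at most $1/k$ in stage $k$. So $\rho$ is positive, continuous and $C^\alpha$. All derivatives of $V$ tend to 0 as $|x|\to x_\infty$, so $V$ is smooth. It depends on time only in the layers from Lemma 6, so it is Gevrey in time of every order $s>s_\alpha$.

The amplitude decreases from each interface to the next. Across the layer from Lemma 6 with index $k$, it is multiplied by at most $\exp(-4^k/k^2)$. Hence in stage $k$
$$
|w|+|w_t|\le C\exp\big(k^2-4^{k-1}/(k-1)^2\big). \tag{17}
$$
Thus $w$ and $w_t$ are continuous across $|x|=x_\infty$. To check (11) there, multiply a test function by a cutoff in $x$ that falls from 1 to 0 across stage $k$. The first two derivatives of the cutoff are at most $Ck^4$. By (17) the error terms tend to 0, so (11) holds in distributions on the whole cylinder. In particular $\Delta w$ is bounded.

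*In the plane.* Put $\xi=e^{x+iy}$, so that $\Delta_\xi=|\xi|^{-2}\Delta_{x,y}$. Then $w$ is supported in an annulus and solves (11) with coefficients $|\xi|^{-2}\rho$ and $|\xi|^{-2}V$. Away from the annulus the coefficients are irrelevant. So we replace $|\xi|^{-2}$ by a smooth positive function which agrees with it near the annulus and equals 1 outside a disc.

*In dimension $d\ge3$.* Translate that disc into the half-plane $\{\xi_2>1\}$. For $(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$, consider
$$
|x'|^{-(d-2)/2}\,w(t,x_1,|x'|).
$$
It solves the same equation in $\mathbb R^d$, with $V$ replaced by $V-\frac{(d-2)(d-4)}{4|x'|^2}$. The added term is time-independent and smooth near the support of the solution. We cut it off elsewhere.

In all cases, a parabolic scaling and a translation bring the supports into $\mathcal D$. Reversing time in $w$ and $V$ gives $p$. ∎

**Corollary 9.** *Let $d\ge2$, $0\le\alpha<1$, $s\ge1$ and $T>0$, and assume that $\mathcal O$ is not dense in $\Omega$. The following are equivalent:*

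1. *every system (1) satisfying $H(\alpha,s)$ is null controllable in time $T$;*
2. *every system (1) satisfying $H(\alpha,s)$ is approximately controllable in time $T$;*
3. *$s\le(3+\alpha)/2$.*

*If 3 fails, there is such a system, with $\rho=\rho(x)$ and $V$ smooth and time-periodic, and an initial state for which $\|\theta(t)\|_{L^2}\ge c>0$ for all $t\ge0$ and all controls.*

*Proof.* By Theorem 4, statement 3 implies 1 and 2. If $s>s_\alpha$, apply Theorem 8 with a ball $\mathcal D\subset\Omega\setminus\overline{\mathcal O}$, and take $\theta_0:=p(0)$. By (2), whatever the control,
$$
\int_\Omega\rho\,\theta(t)p(t)=\int_\Omega\rho\,p(0)^2>0 .
$$
Since $p$ is bounded, $\|\theta(t)\|_{L^2}$ is bounded below. This rules out both 1 and 2. ∎

The loss of controllability is caused by the time dependence of the potential. Indeed, by Theorem 4, the same heat capacity with $V$ frozen at any instant gives a null controllable system.

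Two limitations remain. The counterexample needs two space dimensions, so we claim no sharpness for $d=1$. We have also not shown that the cost exponent $2/(1+\alpha)$ in Theorem 4 is optimal.

## References

Alessandrini, G. and Escauriaza, L. (2008). Null-controllability of one-dimensional parabolic equations. *ESAIM Control Optim. Calc. Var.*, 14, 284–293.

Colombini, F., De Giorgi, E. and Spagnolo, S. (1979). Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 6, 511–559.

Fattorini, H. and Russell, D. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Rational Mech. Anal.*, 43, 272–292.

Filippas, S., Laurent, C. and Léautaud, M. (2024). Unique continuation for Schrödinger operators with partially Gevrey coefficients. arXiv:2401.14820.

Fursikov, A. and Imanuvilov, O. (1996). *Controllability of Evolution Equations*. Lecture Notes Series 34, Seoul National University.

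Hörmander, L. (1975). Non-uniqueness for the Cauchy problem. In *Lecture Notes in Math.* 459, 36–72. Springer.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Imanuvilov, O. and Yamamoto, M. (2003). Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations. *Publ. Res. Inst. Math. Sci.*, 39, 227–274.

Koch, H. and Tataru, D. (2009). Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients. *Comm. Partial Differential Equations*, 34, 305–366.

Le Balc'h, K. and Thabouti, L. (2026). Elliptic $L^p$ Carleman estimates near the boundary, quantitative unique continuation, and applications to controllability and stabilization. arXiv:2611.11410.

Lebeau, G. and Robbiano, L. (1995). Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations*, 20, 335–356.

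Martin, P., Rosier, L. and Rouchon, P. (2013). Null controllability of the 1D heat equation using flatness. arXiv:1303.2344.

Martin, P., Rosier, L. and Rouchon, P. (2016). Null controllability of one-dimensional parabolic equations by the flatness approach. *SIAM J. Control Optim.*, 54, 198–220.

Meshkov, V. (1992). On the possible rate of decay at infinity of solutions of second order partial differential equations. *Math. USSR Sb.*, 72, 343–361.

Miller, K. (1974). Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Rational Mech. Anal.*, 54, 105–117.

Miller, L. (2010). A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. *Discrete Contin. Dyn. Syst. Ser. B*, 14, 1465–1485.

Pliś, A. (1963). On non-uniqueness in Cauchy problem for an elliptic second order differential equation. *Bull. Acad. Polon. Sci.*, 11, 95–100.

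Tataru, D. (1995). Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. Partial Differential Equations*, 20, 855–884.

Wang, M. and Zhang, C. (2026). Observability from measurable sets for heat equations with bounded space-time potentials. arXiv:2611.16811.

Zhu, X. (2026). Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials. arXiv:2610.05704.
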